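# Cache or Request on Arrival: The Optimal Offloading Ratio of Non-Atomic Crowd-MECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced mobile edge caching and sharing (Crowd-MECS), an edge device (ED) either downloads a content from the cloud and serves up to $B$ peers, or requests it and caches nothing. We ask how much traffic can be offloaded when EDs arrive over time, reach only some earlier EDs, and must choose on arrival. For a non-atomic crowd and every $B>1$, we determine the best fraction $\Gamma_B$ of the hindsight optimum that can be guaranteed. It is the value of an explicit variational problem, and it tends to $0.3178\ldots$ as $B$ grows. We then give a revenue sharing schedule that uses no demand statistics. If the EDs are price takers with a common finite prior and no caching cost, every equilibrium under this schedule attains $\Gamma_B$ in expectation. Caching costs add one term to the bound. Flat revenue sharing has no such guarantee. For indivisible EDs and integer $B\ge2$, we give a centralized randomized rule whose ratio exceeds $0.3178$ and is optimal up to $O(1/B)$.

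## I. Introduction

### A. Background and Motivation

Jiang et al. [1] proposed Crowd-MECS, in which a content provider (CP) shares revenue with EDs that deliver its content. An ED may be an *agent*, who downloads from the cloud, caches, and serves up to $B$ peers. She may instead be a *requester*, who does not cache. They showed that the simultaneous choice of roles has a unique equilibrium.

These roles are exclusive, which matters once EDs arrive over time. Serving a newcomer from a peer saves one cloud delivery now. Making her an agent may save $B$ deliveries later, or none. Since requesters do not wait, the choice cannot be postponed. Later caching games, such as [2], [3], study evolutionary dynamics and network structure rather than this dilemma.

The closest results concern online matching. If the servers are fixed in advance, the optimal competitive ratio is $1-1/e$ [4], [5]. The case $B=1$ of our centralized problem is fractional matching with general vertex arrivals. There, Wang and Wong [6] obtained the ratio $0.526$, Tang and Zhang [7] recovered it with history-based prices, and Tang [8] proved it optimal. Gamlath et al. [9] beat $1/2$ for integral matchings.

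In [6]–[9], including the $b$-matching extension in [6], an edge uses its two endpoints at the same rate, and a planner makes all decisions. In Crowd-MECS, a delivery uses a whole requester but only $1/B$ of an agent, and EDs choose their own roles. To our knowledge, neither feature has been treated under these arrivals.

### B. Solution and Contribution

We study two questions:

- What fraction of the hindsight-optimal offloading can be guaranteed when roles are fixed on arrival?
- Can a CP without demand statistics secure that fraction when the EDs choose their roles?

Our answers are as follows. The first three concern non-atomic EDs and $B>1$.

- *Equilibrium guarantee in Stage II.* We divide the shared revenue between agent and requester according to local scarcity. With price-taking EDs and a common finite prior, an equilibrium exists. Every equilibrium attains the ratio $\Gamma_B$, up to an additive caching cost (Theorem 1).
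- *Optimality in Stage I.* No larger ratio can be guaranteed, even by a CP that knows the prior and dictates all roles (Theorem 2).
- *Effect of capacity.* We have $\Gamma_\infty\le\Gamma_B\le(1+1/B)\Gamma_\infty$, where $\Gamma_\infty=0.3178\ldots$ (Proposition 3). For large $B$, role uncertainty thus roughly halves the classical $1-1/e$.
- *Indivisible EDs.* For each integer $B\ge2$, a centralized randomized rule beats $\Gamma_\infty$, and no rule beats $\Gamma_B$ (Theorem 3).

Several ideas come from earlier work. The adversary in Theorem 2, and the way we extract a schedule from it, adapt Tang's argument [8] to unequal rates and known priors. Our reserve levels are history-based prices in the sense of [7], and Algorithm 1 follows an iteration in [6]. Dividing each match into a price and a utility is standard [10], as is summing deviation inequalities to bound equilibria [11]. The constant $0.3178\ldots$ also occurs in online submodular maximization [12].

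Sections II and III give the model and the game. Sections IV and V analyze the two stages. Section VI treats indivisible EDs, and Section VII concludes. All proofs are in the appendices.

## II. System Model

### A. Network Model

There is one content. An *instance* is a finite sequence of *cohorts*. Cohort $v$ is a mass $m_v>0$ of infinitesimal EDs. It comes with a bounded distribution of types and a set $N(v)$ of earlier cohorts within its reach.

Its requesters can be served only on arrival, by agents in $N(v)$ or else by the cloud. Each agent serves at most $B$ requesters in total. The *offloaded traffic* $S$ is the mass of requesters served by agents.

A *prior* is a distribution on finitely many instances. We identify a cohort with the history that ends in its arrival, so the cohorts of a prior form a finite forest. An *online policy* fixes the roles and the service of each cohort as a function of that history.

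### B. CP Model

As in [1], the content price is $p$. A cloud delivery costs the CP $s_{\rm CD}\le p$, and an upload or download costs an ED $s$. The CP gives up at most $\eta p$ per offloaded request, where $s<\eta p\le s_{\rm CD}$. After the upload is reimbursed,
$$\delta=\eta p-s>0$$
remains for incentives. We take $p$ and $\eta$ as given and design the division of $\delta$.

### C. ED Model

An ED has a valuation $w$ and a caching cost $c\ge0$. She becomes an agent, a requester, or an *alien* who does not buy. We call her a *customer* if $w>p+s$, so that she would also buy in the Non-MEC system, where the cloud serves everyone.

Let $\mathcal W$ be a set of customers, specified by a set of types in each cohort, and let $c(\mathcal W)$ be their total caching cost. The benchmark $\mathrm{OPT}(\mathcal W)$ is the largest mass of customers that can be served, in hindsight, by agents drawn from $\mathcal W$.

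An instance is *basic* if all EDs are customers with $c=0$. Taking $\mathcal W$ to be everyone then gives
$$\mathrm{OPT}=\max_{f\ge0}\Big\{\sum_v\sum_{u\in N(v)}f_{uv}\ :\ \sum_u f_{uv}+\frac1B\sum_{v'}f_{vv'}\le m_v\ \ \forall v\Big\}.\tag{1}$$
The left side of the constraint, divided by $m_v$, is the *usage* of $v$.

## III. Two-Stage Game Formulation

### A. Why Flat Sharing Fails

The scheme of [1] spreads requests uniformly over agents and pays all of $\delta$ to the serving agent. A requester gains nothing from being served by a peer.

**Proposition 1.** *For every $\epsilon>0$ there are an instance, known to all EDs, and a set $\mathcal W$ with $c(\mathcal W)=0$ and $\mathrm{OPT}(\mathcal W)\ge B$, such that flat sharing gives $S\le\epsilon$ in every equilibrium.*

Appendix A gives the proof. A tiny future audience makes a large cohort cache when it could have been served. Requesters therefore need a share too.

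### B. Sharing Schedules

In Stage I, the CP announces a *schedule*, a nondecreasing function $g:[0,1)\to[0,1)$. We write $g(1)$ for its left limit and put
$$H(\ell)=\int_\ell^1\frac{dt}{g(t)}.$$
Assume that $B>1$, that $g$ is continuous, and that $H(0)<\infty$. Each cohort $v$ has a *level* $t_v\in[0,1]$, which measures scarcity and is set by market clearing. The scheme has three rules.

1. An agent of cohort $u$ has the *reserve level* $\ell_u=(1-t_u)/B$. Her capacity is spread over $[\ell_u,1]$ with density $B/(g(\ell)H(\ell_u))$.
2. When $v$ arrives, it uses all remaining capacity in $N(v)$ up to level $t_v$. A unit at level $\ell$ pays its agent $\delta g(\ell)$, on top of the upload cost.
3. Each requester of $v$ who is served by an agent receives the rebate $\delta(1-g(t_v))$.

Since $\ell\le t_v$, at most $\delta$ is paid per request. An agent who passed up a large rebate has a high reserve level, so she serves later and at a better rate.

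### C. Payoffs and Equilibrium

Let $A_v$ and $R_v$ be the masses of agents and requesters in $v$. Let $\theta_v$ be the probability that a requester is served by an agent.

Let $L_u$ be the maximum of $\ell_u$ and all $t_v$ with $u\in N(v)$ in the realized instance. Let $L_u^v$ be the same maximum just before $v$ arrives. The supply to $v$, the expected rebate, and the sharing benefit are
$$S_v=\sum_{u\in N(v)}A_uB\,\frac{[H(L_u^v)-H(t_v)]^+}{H(\ell_u)},$$
$$U_v=\delta\theta_v(1-g(t_v)),\qquad \Psi_v=\frac{\delta B\,\mathbb E[L_v-\ell_v\mid v]}{H(\ell_v)}.\tag{2}$$

In Stage II, the EDs know the prior and the history, and take the levels as given. An agent, a requester and an alien of type $(w,c)$ receive, respectively,
$$w-p-s-c+\Psi_v,\qquad w-p-s+U_v,\qquad 0.$$

**Definition 1.** *An equilibrium specifies roles and $(t_v,\theta_v)\in[0,1]^2$ for every cohort, so that each ED has a best role, $S_v=\theta_vR_v$, and $\theta_v=1$ unless $t_v=1$.*

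Thus requests overflow to the cloud only when all reachable agents are exhausted.

## IV. EDs' Equilibrium Analysis in Stage II

**Definition 2.** *For $\Gamma>0$, a schedule is $\Gamma$-admissible if*
$$\frac{1-t}{1-g(t)}+H\Big(\frac{1-t}{B}\Big)\le\frac1\Gamma\qquad\text{for all }t\in[0,1).\tag{3}$$
*We write $\Gamma_B$ for the supremum of those $\Gamma$ for which such a schedule exists.*

Letting $t\to1$ in (3) gives $H(0)\le1/\Gamma$. Let $G$ denote the customers' total payoff gain over the Non-MEC system.

**Theorem 1 (Equilibrium Guarantee).** *Let $B>1$, and let $g$ be continuous and $\Gamma$-admissible.*

*(i) For every prior an equilibrium exists. Every equilibrium satisfies, for every $\mathcal W$,*
$$\delta\,\mathbb E[S]\ \ge\ \mathbb E[G]\ \ge\ \delta\,\Gamma\,\mathbb E[\mathrm{OPT}(\mathcal W)]-\mathbb E[c(\mathcal W)].\tag{4}$$
*In particular, $\mathbb E[S]\ge\Gamma\,\mathbb E[\mathrm{OPT}]$ for priors on basic instances.*

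*(ii) If the CP assigns the roles, a single online policy achieves $S\ge\Gamma\cdot\mathrm{OPT}$ on every basic instance.*

Appendix B gives the proof. The two terms of (3), multiplied by $\Gamma$, are the weights of a lottery between requesting and caching. Every customer could play this lottery, so her best role pays at least as much.

The CP also gains. All customers still buy, so its profit exceeds the Non-MEC profit by at least $(s_{\rm CD}-\eta p)S$. The schedule does not depend on the prior, and agents neither set prices nor decide when to serve.

Some cost term in (4) is unavoidable. If the future audience is unlikely enough, no share of the revenue covers a positive caching cost. The bound is meant to be applied with $\mathcal W$ consisting of the low-cost EDs.

The same proof covers two variants.

- Each cohort may have its own capacity $B_v\in(1,B]$, with $\ell_v=(1-t_v)/B_v$. This works because (3) for $B$ implies (3) for $B_v$.
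- For $B=1$, cap the reserve levels at $1-\epsilon$. This replaces $1/\Gamma$ by $1/\Gamma+H(1-\epsilon)$, an arbitrarily small loss.

## V. CP's Schedule Design in Stage I

### A. The Best Admissible Schedule

**Algorithm 1 (Test of a Target Ratio $\Gamma$).** Start from $g_0\equiv1$. For $k=0,1,\dots$:

1. Put $\xi_k(z)=1/\Gamma-\int_{z/B}^1dt/g_k(t)$ for $z\in(0,1]$.
2. If $\xi_k(z)<z$ for some $z$, reject $\Gamma$.
3. Otherwise put $g_{k+1}(1-z)=1-z/\xi_k(z)$.

**Proposition 2.** *Let $B\ge1$. Algorithm 1 eventually rejects $\Gamma$ if and only if $\Gamma>\Gamma_B$. For $0<\Gamma\le\Gamma_B$, the iterates decrease to a continuous $\Gamma$-admissible schedule.*

Appendix C gives the proof. Hence Theorem 1 applies with $\Gamma=\Gamma_B$ itself.

### B. Optimality among All Policies

**Theorem 2 (Optimality).** *Let $B\ge1$ and $\Gamma>\Gamma_B$. There is a prior on basic instances under which every online policy has $\mathbb E[S]<\Gamma\,\mathbb E[\mathrm{OPT}]$.*

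Appendix D gives the proof. The policy may depend on the prior, and the outcome of any incentive scheme is such a policy. So for $B>1$, selfish role choice under our schedule has the same worst-case ratio on basic instances as the best informed planner.

### C. Impact of the Serving Capacity

Let $\sigma^*=1.146\ldots$ be the positive root of $e^\sigma=2+\sigma$, and put
$$\Gamma_\infty=\max_{\sigma>0}\frac{1-e^{-\sigma}}{1+\sigma}=e^{-\sigma^*}=0.3178\ldots$$

**Proposition 3.** *For $B\ge1$, the ratio $\Gamma_B$ is nonincreasing in $B$, and*
$$\Gamma_\infty\le\Gamma_B\le(1+1/B)\,\Gamma_\infty.$$
*The linear schedule $g(t)=\Gamma_\infty+(1-\Gamma_\infty)t$ is $\Gamma_\infty$-admissible for every $B$. Moreover, $\Gamma_2\ge\sqrt2-1$.*

Appendix E gives the proof. For large capacities, it is thus nearly optimal to let the agent's share rise linearly with the level, from about 32% to 100%.

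At $B=1$, the substitution $g=f/(f+1-t)$ turns (3) into the program of [6], and $\Gamma_1\approx0.526$ by [6], [8].

## VI. Indivisible EDs and Numerical Values

Now let EDs arrive one at a time, each linked to some earlier EDs, and let the CP assign the roles. A rule has *ratio* $\gamma$ if, on every fixed instance, it serves in expectation at least $\gamma$ times the largest number that can be served in hindsight.

Deterministic rules have ratio at most $1/B$. Indeed, a rule with positive ratio must serve a second ED linked to the first, and $B$ further EDs may then be linked only to the second. Randomization removes this loss.

**Theorem 3 (Indivisible EDs).** *Let $B\ge2$ be an integer and $\tau=\max\{\sigma^*,1+1/B\}$. There is a randomized online rule, using polynomially many arithmetic operations, with ratio*
$$\gamma_B=\frac{1-e^{-\tau}}{1+\tau-(\tau-1)/B}\ \ge\ \Gamma_\infty+\frac{1}{50B}.$$
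*No randomized rule has a ratio above $\Gamma_B$.*

Appendix F gives the proof. The optimal ratios for indivisible and for non-atomic EDs are therefore both $\Gamma_\infty+\Theta(1/B)$. Both lie between the following bounds, which are rounded outward.

| $B$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Lower bound $\gamma_B$ | 0.345 | 0.331 | 0.323 | 0.320 | 0.318 |
| Upper bound $(1+1/B)\Gamma_\infty$ | 0.477 | 0.424 | 0.382 | 0.350 | 0.322 |

## VII. Conclusion

We determined the worst-case cost of fixing Crowd-MECS roles on arrival for a non-atomic crowd. For $B>1$ and zero caching costs, a schedule that rewards both sides of a delivery attains the optimal ratio at every price-taking equilibrium. Two questions remain open: the exact ratio for indivisible EDs at a fixed $B$, and whether selfish indivisible EDs can be led to attain it.

## Appendix A: Proof of Proposition 1

Take three cohorts of customers, with masses $1$, $B$ and $\epsilon$, and with $N(2)=\{1\}$ and $N(3)=\{2\}$. Caching is free in the first two cohorts and costly in the third.

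Cohort 3 has nobody to serve, so it requests. An agent in cohort 2 then earns a positive amount, so all of cohort 2 caches. Hence $S\le\epsilon$. Taking $\mathcal W$ to be cohort 1 gives $\mathrm{OPT}(\mathcal W)=B$. ∎

## Appendix B: Proof of Theorem 1

**Existence.** Parametrize $t_v=\min\{\zeta_v,1\}$ and $\theta_v=\min\{1,2-\zeta_v\}$ by $\zeta_v\in[0,2]$. Since $H(\ell_v)\ge H(1/B)>0$, the quantities $S_v$, $U_v$ and $\Psi_v$ are continuous in $(\zeta,A)$.

Allow indifferent types to split. The pairs $(A_v,R_v)$ produced by best responses then form the subdifferential at $(\Psi_v,U_v)$ of the convex function
$$(\Psi,U)\mapsto m_v\,\mathbb E_{w,c}\max\{w-p-s-c+\Psi,\ w-p-s+U,\ 0\}.$$
This correspondence has nonempty convex values and a closed graph.

Combine it with the map sending $\zeta_v$ to the projection of $\zeta_v+\theta_vR_v-S_v$ onto $[0,2]$. Kakutani's theorem gives a fixed point. The excess $\theta_vR_v-S_v$ is nonnegative at $\zeta_v=0$ and nonpositive at $\zeta_v=2$. It therefore vanishes at the fixed point, which is an equilibrium.

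**First inequality of (4).** Incentive payments are nonnegative and total at most $\delta S$. A customer's gain is at most the payment she receives.

**Second inequality of (4).** Put
$$x_v=\frac{\Gamma(1-t_v)}{1-g(t_v)},\qquad y_v=\Gamma H(\ell_v),$$
with $x_v=0$ if $t_v=1$. By (3), $x_v+y_v\le1$. By (2),
$$x_vU_v=\delta\Gamma(1-t_v),\qquad y_v\Psi_v=\delta\Gamma B\,\mathbb E[L_v-\ell_v\mid v].\tag{5}$$

In the realized instance, give a customer of cohort $v$ the *weight* $1-t_v+B(L_v-\ell_v)$ if she belongs to $\mathcal W$, and the weight $1-t_v$ otherwise.

Her expected gain is $\max\{U_v,\Psi_v-c\}\ge0$. This is at least $x_vU_v$, and also at least $x_vU_v+y_v\Psi_v-c$. Summing over customers and using (5),
$$\mathbb E[G]\ge\delta\Gamma\,\mathbb E[\text{total weight}]-\mathbb E[c(\mathcal W)].$$

It remains to show that the total weight is at least $\mathrm{OPT}(\mathcal W)$ in every instance. Every customer of $v$ weighs at least $1-t_v$. Every member of $\mathcal W$ in $u$ weighs at least $BL_u$, because $B\ell_u\le1-t_u$.

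In the hindsight solution, a unit of traffic from $u$ to $v$ uses one unit of customers of $v$ and $1/B$ units of $\mathcal W$ in $u$. These weigh at least $1-t_v+L_u$, which is at least $1$ because $L_u\ge t_v$. No ED has both roles, so the claim follows.

**Part (ii).** Make a fraction $y_v$ of each cohort agents and the rest requesters. The intermediate value theorem gives a clearing value of $\zeta_v$ that depends only on the history. Since $1-y_v\ge x_v$, the payments to cohort $v$ are at least $\delta\Gamma$ times its weight, with $\mathcal W$ equal to everyone. Hence $\delta S\ge\delta\Gamma\cdot\mathrm{OPT}$. ∎

## Appendix C: Proof of Proposition 2

Suppose $g_k$ is nondecreasing and step $k$ does not reject. Then $\xi_k$ is concave and $\xi_k(0^+)\ge0$, so $\xi_k(z)/z$ is nonincreasing. Hence $g_{k+1}$ is a schedule. The update preserves pointwise order and $g_1\le g_0$, so the iterates decrease.

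Let $g$ be $\Gamma$-admissible with $g\le g_k$. Then (3) gives $\xi_k(z)\ge z/(1-g(1-z))\ge z$. So step $k$ does not reject, and $g\le g_{k+1}$. By induction, $\Gamma$ is never rejected.

Conversely, suppose $\Gamma$ is never rejected, and let $g=\lim g_k$. Monotone convergence gives
$$\xi(z):=1/\Gamma-H(z/B)\ge z,\qquad g(1-z)=1-z/\xi(z).$$
So $g$ is a continuous schedule that satisfies (3) with equality.

Finally, we show that the supremum $\Gamma_B$ is attained. Take $\Gamma^{(n)}$-admissible schedules with $\Gamma^{(n)}\uparrow\Gamma_B$. By (3), they are bounded by $1-\Gamma^{(n)}(1-t)$. Helly's theorem gives a subsequence converging pointwise to a schedule, which is $\Gamma_B$-admissible by Fatou's lemma. ∎

## Appendix D: Proof of Theorem 2

All instances here are basic. A randomized policy can be replaced by its expected flows, so we consider deterministic policies. Suppose every prior admits a policy with $\mathbb E[S]\ge\Gamma\,\mathbb E[\mathrm{OPT}]$. We construct a $\Gamma$-admissible schedule, which shows that $\Gamma\le\Gamma_B$.

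**Step 1: A value function.** A *pool prior* $P$ is a prior whose instances all begin with the same $n$ unlinked cohorts of mass $1/n$, called the *pool*.

Let $\mathrm{ON}_P(x_1,\dots,x_n)$ be the best expected online traffic when pool cohort $i$ starts with usage $x_i$. This is the value of a linear program whose right side is affine in the $x_i$, so it is concave. Define
$$\phi_P(x)=\Gamma\,\mathbb E_P[\mathrm{OPT}]-\mathrm{ON}_P(x,\dots,x),\qquad V(x)=\sup_P\phi_P(x),$$
where OPT may use the whole pool.

Each $\phi_P$ is convex and nondecreasing. It is also $B$-Lipschitz: for $x<x'$, scaling the pool's outflows by $(1-x')/(1-x)$ restores feasibility and loses at most $B(x'-x)$.

Our supposition gives $\phi_P(0)\le0$, with equality when nothing follows the pool. So $V(0)=0$, and $V$ is convex, nondecreasing and $B$-Lipschitz on $[0,1]$. One cohort of mass $B$ linked to the whole pool shows that $V(1)\ge B\Gamma$.

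**Step 2: Composing priors.** Consider a family of equal cohorts with total mass $m$ and mean usage $\bar x$. To *run* $P$ on this family, split it uniformly at random into equal groups, one for each pool cohort of $P$. Then generate the later arrivals of $P$, with masses multiplied by $m$. Replace each link to a pool cohort by links to its whole group.

The hindsight solution gains $m\,\mathbb E_P[\mathrm{OPT}]$ in expectation. Even a policy that is told the groups gains at most $m\,\mathrm{ON}_P$, evaluated at the groups' mean usages. Each of these has expectation $\bar x$. By concavity, the policy's expected gain is at most $m\,\mathrm{ON}_P(\bar x,\dots,\bar x)$.

Fix $x\in[0,1)$ and a rational $h\in(0,1-x)$. Start with a pool of $n$ cohorts at usage $x$. Let $n$ *fresh* cohorts of mass $Bh/n$ arrive, each linked to the whole pool. Suppose the policy serves a fraction $\xi$ of the fresh mass. The mean usages are then $x+h\xi$ in the pool and $\xi$ among the fresh cohorts. Consider two kinds of continuation.

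- Run $P$ on the pool and then, independently, a pool prior $Q$ on the fresh cohorts.
- Set aside a uniformly random fraction $h$ of the pool, and run $P$ on the rest. Each group still has expected usage $x+h\xi$. In hindsight, the cohorts set aside serve all the fresh mass.

In these two cases, $\Gamma\,\mathbb E[\mathrm{OPT}]-\mathbb E[S]$ is at least, respectively,
$$-Bh\xi+\phi_P(x+h\xi)+Bh\,\phi_Q(\xi),\qquad Bh(\Gamma-\xi)+(1-h)\,\phi_P(x+h\xi).\tag{6}$$

Draw the continuation from any finite lottery, after the fresh cohorts have arrived. For suitably divisible $n$, the result is again a pool prior. Hence every convex combination of functions of the form (6) is at most $V(x)$ at some $\xi\in[0,1]$.

These functions are convex and continuous in $\xi$. By the minimax theorem, any finitely many of them are at most $V(x)$ at a common point. By compactness, one $\xi$ works for all of them. Taking suprema over $P$ and $Q$, both expressions in (6) are at most $V(x)$ at this $\xi$, with $V$ in place of $\phi_P$ and $\phi_Q$.

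**Step 3: A local inequality.** Let $\pi=V'_+(x)/B\in[0,1]$. Convexity gives $V(x+h\xi)\ge V(x)+Bh\xi\pi$. Substituting this and dividing by $Bh$,
$$V(\xi)\le\xi(1-\pi),\qquad \Gamma-V(x)/B\le\xi(1-\pi)+h.$$
Let $h\to0$ along a subsequence on which $\xi$ converges. For every $x\in[0,1)$ we obtain $\xi\in[0,1]$ with
$$\max\{V(\xi),\ \Gamma-V(x)/B\}\le\xi\,\big(1-V'_+(x)/B\big).\tag{7}$$

**Step 4: The schedule.** For $t\in[0,1]$, put $X(t)=\max\{x:V(x)\le B\Gamma t\}$. Then $V(X(t))=B\Gamma t$, and $X(t)<1$ for $t<1$. Define
$$g(t)=V'_+(X(t))/B,\qquad t\in[0,1).$$
This function is nondecreasing. For $0<t<1$ it is positive, and $X'_+(t)=\Gamma/g(t)$. Therefore
$$X(\ell)+\Gamma H(\ell)\le X(1)\le1.\tag{8}$$

Apply (7) at $x=X(t)$ with $t<1$. It gives $g(t)<1$ and
$$\xi':=\frac{\Gamma(1-t)}{1-g(t)}\le\xi.$$
Since $V$ is convex and $V(0)=0$,
$$V(\xi')\le\frac{\xi'}{\xi}V(\xi)\le\xi'(1-g(t))=\Gamma(1-t).$$
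So $\xi'\le X((1-t)/B)$. Together with (8), this is (3). ∎

For integer $B$, the argument is unchanged if only rational masses are allowed. The prior in Theorem 2 can then be taken to have rational masses.

## Appendix E: Proof of Proposition 3

The left side of (3) is nondecreasing in $B$, which gives monotonicity.

For the linear schedule, the first term of (3) equals $1/(1-e^{-\sigma^*})$. The second is at most $H(0)=\sigma^*/(1-e^{-\sigma^*})$. Their sum is at most $1/\Gamma_\infty$.

For the upper bound, let $g$ be $\Gamma$-admissible. Put $t_0=1/(B+1)$ and $\xi=1/\Gamma-H(t_0)$. If $t\ge t_0$, then $(1-t)/B\le t_0$, so (3) gives
$$g(t)\le1-(1-t)/\xi.$$
Since $H(0)<\infty$, we have $g(t_0)>0$. We may therefore write $(1-t_0)/\xi=1-e^{-\sigma}$ with $\sigma>0$. Integrating $1/g$ gives $H(t_0)\ge\xi\sigma$. Hence
$$\frac1\Gamma\ge\xi(1+\sigma)=\frac{B}{B+1}\cdot\frac{1+\sigma}{1-e^{-\sigma}}\ge\frac{B}{(B+1)\Gamma_\infty}.$$

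For $B=2$, take $g(t)=1/(1+\sqrt2\,z)$ with $z=1-t$. The left side of (3) is
$$\frac1{\sqrt2}+1+\frac z2+\frac{(1-z/2)^2}{\sqrt2}.$$
This is convex in $z$ and at most $1+\sqrt2$ at both endpoints. So $\Gamma_2\ge\sqrt2-1$. ∎

## Appendix F: Proof of Theorem 3

**Step 1: Constants.** Put $M=(B+1)/\tau\in(1,B]$ and $y=B/(B+M-1)$. For $0\le k\le B$, define
$$\mu_k=M-1+\frac kB,\qquad r_k=\frac B{B+1}\Big(1-\prod_{i=1}^k\frac{\mu_{i-1}}{1+\mu_i}\Big),\qquad D_k=\mu_kr_k,$$
and let $D=D_B$.

The $r_k$ increase from $r_0=0$ and satisfy $(1+\mu_k)r_k-\mu_{k-1}r_{k-1}=1$. Thus $D_k-D_{k-1}=1-r_k$. So $D_k$ is increasing and concave in $k$, which gives $D_k\ge kD/B$. It follows that
$$\mu_k(D-r_k)=\mu_kD-D_k\le(M-1)D.\tag{9}$$

**Step 2: The rule.** The rule maintains all of its possible runs, with their probabilities, and follows one of them. Each agent starts with $B$ free slots.

When $v$ arrives, let $k_v$ be the largest number of free slots at a reachable agent in a given run, or $0$ if there is no such agent. Choose $Q_v\in[0,1]$ for each run, with $Q_v=0$ where $k_v=0$, to solve
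$$\alpha_v=\max\ \mathbb E[Q_vr_{k_v}]\quad\text{subject to}\quad\mathbb E[Q_v(D-r_{k_v})]\le(1-y)D.\tag{10}$$
With probability $Q_v$, that agent serves $v$. Otherwise $v$ becomes an agent.

Problem (10) is a fractional knapsack problem, so it has an optimal solution that splits at most one run. After $n$ arrivals there are at most $n+1$ runs, which proves the complexity claim.

Let $y_v$ be the probability that $v$ becomes an agent. The constraint in (10) says that
$$\alpha_v+y_vD\ge yD.\tag{11}$$

**Step 3: Credits.** When an agent with $k$ free slots serves a request, credit $r_k$ to the requester and $1-r_k$ to the agent. The credits sum to the number of requests served. The expected requester credit of $v$ is $\alpha_v$. An agent who ends with $\bar k$ free slots has collected $D-D_{\bar k}$.

Let $u$ be an earlier neighbor of $v$. Put $\lambda=\min\{1,y/y_u\}$, with $\lambda=1$ if $y_u=0$. In runs where $u$ is an agent with $k\ge1$ free slots at $v$'s arrival, set $Q=\lambda\mu_k/B\le1$. Set $Q=0$ in all other runs.

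Since $k_v\ge k$, inequality (9) bounds the constraint value of $Q$ by
$$\lambda y_u(M-1)D/B\le y(M-1)D/B=(1-y)D.$$
So $Q$ is feasible in (10). Writing $\bar k\le k$ for $u$'s final number of free slots, we get
$$\alpha_v\ge\frac\lambda B\,\mathbb E[D_{\bar k};\ u\text{ is an agent}].$$

A hindsight solution is a union of disjoint stars, each with an agent $u$ and $d\le B$ later requesters. The members of such a star receive expected credit at least
$$\frac dB\Big(\alpha_u+\mathbb E[D-D_{\bar k}+\lambda D_{\bar k};\ u\text{ is an agent}]\Big)\ge\frac dB(\alpha_u+\lambda y_uD)\ge d\,\frac{yD}B.$$
The last step uses $\lambda y_u=y$ if $y_u\ge y$, and (11) otherwise. The rule therefore has ratio $yD/B=D/(B+M-1)$.

**Step 4: Evaluating the ratio.** Put $a_i=(1+\mu_i+\mu_{i-1})/2$. The average of $a_1,\dots,a_B$ is $M$. Using $\ln(b/a)\ge2(b-a)/(a+b)$ for $b\ge a>0$, and then the convexity of $1/a$,
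$$\sum_{i=1}^B\ln\frac{1+\mu_i}{\mu_{i-1}}\ge\sum_{i=1}^B\frac{1+1/B}{a_i}\ge\frac{B+1}M=\tau.$$
Hence $D=Mr_B\ge B(1-e^{-\tau})/\tau$, and so $D/(B+M-1)\ge\gamma_B$.

For $B\ge7$ we have $\tau=\sigma^*$, and therefore
$$\gamma_B\ge\Gamma_\infty\Big(1+\frac{\sigma^*-1}{(1+\sigma^*)B}\Big)>\Gamma_\infty+\frac1{50B}.$$
For $B=2,\dots,6$, the values of $\gamma_B$ exceed $0.345$, $0.331$, $0.326$, $0.323$ and $0.3219$, respectively. Each of these exceeds $\Gamma_\infty+1/(50B)$.

**Step 5: The upper bound.** Let $\Gamma>\Gamma_B$, and take the prior of Theorem 2 with rational masses. Replace each cohort of mass $m$ by $Km$ consecutive EDs with the same links. For a suitably divisible $K$, an optimal solution of (1), multiplied by $K$, is an integral assignment in every instance of the prior.

The expected flows of any randomized rule, divided by $K$, form an online policy for the original prior. By Theorem 2, the rule cannot have ratio $\Gamma$. ∎
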